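# THE LIMIT OF AN ADAPTIVELY CONTROLLED METRIC IN SMOOTH CONVEX STOCHASTIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## FOREWORD

In 1986 S.P. Uryasev proposed to correct the matrix step of a stochastic quasi-gradient method by a factor built from two consecutive stochastic gradients. We ask which matrix this control learns when the noise does not vanish at the solution. The objective is convex and smooth, with a non-degenerate Hessian $A$ at the minimum. The stochastic gradients are bounded, with a non-degenerate covariance $\Sigma$ there. The gains of the control are $\gamma s^{-\beta}$, $0<\beta<1$.

For a two-sided version of the control, with a constant upper bound on the step, the rescaled step converges almost surely, from any start, to the inverse of the matrix geometric mean of $A$ and $\Sigma$. A damping term moves the limit along an explicit curve, and a slowly vanishing negative damping makes it a multiple of $A^{-1}$.

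For the original control we obtain the geometric mean with probability close to one, provided the initial step and gain are small and the rescaled initial matrix lies in a domain of attraction. If $A$ and $\Sigma$ commute, this domain contains every positive multiple of the identity.

## INTRODUCTION

The approach of [1], now called hypergradient descent, adjusts the parameters of a gradient method by a second gradient method. Section 2.2 of [1] applies it to a matrix step and derives a multiplicative correction formula. The convergence theorems of that paper concern only the scalar step size.

A matrix step is meant to remove ill-conditioning, so one expects it to approach a multiple of the inverse Hessian. For a related control with exact gradients this has been proved [2]. Under persistent noise, and under the conditions of Section 2, we find a different answer:

$$H^s\sim(\gamma_1+\dots+\gamma_s)^{-1/2}\,(A\#\Sigma)^{-1}.$$

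Here $H^s$ is the matrix step, $\gamma_s$ is the gain of the control, and $\#$ is the matrix geometric mean. The step thus decreases without a prescribed schedule. Its shape settles halfway between Newton's matrix $A^{-1}$ and the inverse covariance $\Sigma^{-1}$, however small the noise is.

Theorem 1 proves this globally for the two-sided control and finds the effect of damping. Theorem 2 proves it for the formula of [1] itself, with high probability, within a domain of attraction. Both controls use one stochastic gradient per iteration and no function values or second derivatives.

Our notation is as follows:

- $\langle X,Y\rangle=\operatorname{tr}X^\top Y$, and $\|\cdot\|$ is the corresponding norm of a vector or matrix;
- $\operatorname{sym}X=(X+X^\top)/2$;
- $X\succ0$ means that $X$ is symmetric and positive definite;
- for $X,Y\succ0$, the geometric mean $X\#Y=X^{1/2}(X^{-1/2}YX^{-1/2})^{1/2}X^{1/2}$ is the unique solution $Z\succ0$ of $ZX^{-1}Z=Y$, and it satisfies $X\#Y=Y\#X$ and $(X\#Y)^{-1}=X^{-1}\#Y^{-1}$ (see [3]);
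- $E_s$ is the conditional expectation given the $\sigma$-field $\mathcal F_s$ of events preceding the observation of $\xi^s$;
- $\Delta x^{s+1}=x^{s+1}-x^s$;
- $C$ and $c$ are positive non-random constants, which may change from line to line.

## 1. CONTROL OF THE METRIC: INFORMAL ACCOUNT AND EARLIER RESULTS

### 1.1. Why a Geometric Mean Appears

A convex function $f$ on $R^n$ is minimized by the process

$$x^{s+1}=x^s-H^s\xi^s,\tag{1}$$

where $\xi^s$ is a stochastic gradient at $x^s$. The control of [1] is

$$H^{s+1}=\bigl(I+\gamma_s\,\xi^{s+1}(H^s\xi^s)^\top\bigr)H^s.\tag{2}$$

The following heuristic is not used in the proofs. Let $f(x)=\frac12x^\top Ax$ and freeze a small symmetric step $H$. In the stationary regime,

$$\operatorname{sym}E\,x^{s+1}(\Delta x^{s+1})^\top=\tfrac12E\,\Delta x^{s+1}(\Delta x^{s+1})^\top\approx\tfrac12H\Sigma H.$$

The mean of the factor in (2) is $I-\gamma_sA\,E\,x^{s+1}(\Delta x^{s+1})^\top$. It preserves the shape of $H$ only if it is a multiple of $I$. Then $H\Sigma H$ is proportional to $A^{-1}$, which is the equation of the geometric mean. So the inverse Hessian appears in the covariance of the displacements.

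### 1.2. Earlier Work

S.P. Uryasev later proved convergence of the iterates for a related variable metric scheme [4]. Rules based on consecutive gradients also appear in the work of S. Amari [5], L. Almeida et al. [6], A. Baydin et al. [7] and T. Moskovitz et al. [8].

The closest theorem on the limit of the matrix is due to Y.-C. Chu, W. Gao, Y. Ye and M. Udell [2, Theorem 3.4]. Their additive, normalized control converges to $A^{-1}$ when the gradients are exact and their directions are assumed uniformly independent. The stochastic theory of W. Zhang, W. Gao, Y. Ye and M. Udell [9] requires either noise proportional to the gradient norm or variance reduction, so the noise vanishes at the solution. We know of no earlier identification of the limit of (2), or of a two-sided form of it, under persistent noise.

Other methods learn other matrices. Full-matrix AdaGrad [10] is built to estimate $\Sigma^{-1/2}$. The procedures of C.Z. Wei [11] and J. Spall [12] estimate $A$ from observations at specially perturbed points. X.-L. Li [13] fits a preconditioner that solves a geometric mean equation in the covariances of parameter and gradient perturbations. An equation of this type also describes optimal gains for tracking a drifting parameter [14].

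Our proofs borrow four devices:

- the trace and log-determinant potential of R. Byrd and J. Nocedal [15];
- the combination of the step size with $f(x^s)$ in Lemma 2 of [1];
- averaging by means of a corrector [14];
- an estimate of the probability of capture by an attractor, as in V. Borkar [16].

## 2. THE ALGORITHMS AND THEIR AVERAGED EQUATION

### 2.1. Conditions on the Problem

We assume the following for some $\nu\in(0,1]$.

**A1.** The function $f$ is convex, has an $L$-Lipschitz gradient, and attains its minimum $f^*$ at $x^*$. Near $x^*$ it is twice continuously differentiable, with $A=\nabla^2f(x^*)\succ0$ and $\|\nabla^2f(x)-A\|\le C\|x-x^*\|^\nu$.

**A2.** The vector $\xi^s$ is $\mathcal F_{s+1}$-measurable, $E_s\xi^s=\nabla f(x^s)$, and $\|\xi^s\|\le C$.

**A3.** For some non-random $\Sigma\succ0$ we have $\|E_s\xi^s\xi^{s\top}-\Sigma\|\le C\|x^s-x^*\|^\nu$.

The initial point and matrix are non-random. As in [1], the step $H^s$ depends on $\xi^s$. The pair $(x^s,H^{s-1})$ is $\mathcal F_s$-measurable.

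### 2.2. One-Sided and Two-Sided Controls

Fix $\alpha,\beta,\gamma>0$ and a real $\delta$, and put

$$\gamma_s=\gamma s^{-\beta},\qquad\rho_s=s^{-\alpha},\qquad v^s=\xi^{s+1}-\delta\rho_s\xi^s.$$

We consider two regimes, and define a number $a$ in each:

- **(I)** $2\alpha+\beta=1$, $\delta$ is arbitrary, and $a=\alpha/\gamma$;
- **(II)** $2\alpha+\beta<1$, $\delta<0$, and $a=0$.

We call (2) the *one-sided control*. For it we always take regime (I) with $\delta=0$.

The *two-sided control* starts from $H^1\succ0$ and applies half of the correction on each side:

$$Q^s=I+\tfrac12\gamma_sv^s(H^s\xi^s)^\top,\qquad H^{s+1}=\min\bigl(\bar\rho,\;Q^{s\top}H^sQ^s\bigr).\tag{3}$$

Here $\bar\rho>0$ is any constant, and the minimum truncates the eigenvalues at $\bar\rho$. If $\det Q^s<1/2$, we replace $Q^s$ by $I$. Since $\gamma_s\to0$, this cannot happen after some non-random iteration. Thus $H^s\succ0$ for all $s$. Apart from the truncation, (3) is invariant under linear changes of variables.

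The parameter $\delta$ plays the part of the damping constant in the scalar rule of [1]. The vector $v^s$ arises when the term $\frac12\delta\rho_s\langle\Delta x^{s+1},(H^s)^{-1}\Delta x^{s+1}\rangle$ is added to the criterion $f(x^{s+1})$. For $\delta=0$ the sequence $\rho_s$ does not enter the algorithm and serves only as a scale.

### 2.3. The Averaged Equation

Put $W^s=H^s/\rho_s$ and $\eta_s=\gamma_s\rho_s^2$. In both regimes

$$\sum_s\eta_s=\infty,\qquad a\le\frac{\alpha}{s\eta_s}\to a.\tag{4}$$

For the one-sided control let $\mathcal O=\{W:\operatorname{sym}W\succ0\}$ and $\mathcal L_WX=XW^\top W$. For the two-sided control let $\mathcal O=\{W\succ0\}$, an open set in the space of symmetric matrices, and $\mathcal L_WX=W(\operatorname{sym}X)W$.

For $W\in\mathcal O$ we have $\operatorname{sym}(AWA)\succ0$, so the eigenvalues of $WA$ have positive real parts. Hence the equation

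$$WAP+PAW^\top=W\Sigma W^\top\tag{5}$$

has a unique solution $P=P(W)\succ0$, which is smooth in $W$. The averaged equation is

$$\dot W=\Psi(W):=\mathcal L_W\Xi(W)+aW,\qquad\Xi(W)=APA-(AW+\delta I)\Sigma.\tag{6}$$

Its equilibrium will turn out to be

$$W_*=A^{-1}\#\bigl(\delta^2A^{-1}+2a\Sigma^{-1}\bigr)-\delta A^{-1}.\tag{7}$$

By *reduced coordinates* we mean the change $x\mapsto A^{1/2}x$. It multiplies $W$ and $P$ on both sides by $A^{1/2}$, multiplies $\Sigma$ and $\Xi$ on both sides by $A^{-1/2}$, and makes $A=I$. In these coordinates

$$W_*=(\delta^2I+2a\Sigma^{-1})^{1/2}-\delta I\succ0,\qquad W_*^2+2\delta W_*=2a\Sigma^{-1}.\tag{8}$$

Let $\mathcal D\subset\mathcal O$ be an open set containing $W_*$. A smooth function $\Phi\ge0$ on $\mathcal D$ is called a *Lyapunov function* if it vanishes exactly at $W_*$, its sets $\{\Phi\le\ell\}$ are compact, and $\dot\Phi:=\langle\nabla\Phi,\Psi\rangle<0$ on $\mathcal D\setminus\{W_*\}$.

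## 3. CONVERGENCE OF THE METRIC

### 3.1. Global Convergence of the Two-Sided Control

**THEOREM 1** *Let A1–A3 hold, and let the parameters satisfy (I) or (II). For any $x^1$, $H^1\succ0$ and $\bar\rho>0$, the process (1), (3) satisfies, with probability 1,*

$$s^\alpha H^s\to W_*,\qquad f(x^s)-f^*=O(s^{-\alpha}\ln s).\tag{9}$$

*In particular, for $\delta=0$ and any $0<\beta<1$,*

$$(\gamma_1+\dots+\gamma_s)^{1/2}H^s\to(A\#\Sigma)^{-1}\quad a.s.,\tag{10}$$

*while in regime (II) we have $s^\alpha H^s\to2|\delta|A^{-1}$ a.s.*

PROOF We may take $x^*=0$ and $f^*=0$. Write $f_s=f(x^s)$, $g^s=\nabla f(x^s)$ and $\zeta^s=\xi^s-g^s$. Let $\mathcal S$ be the event (9). Condition A1 and convexity along rays give

$$\|\nabla f(x)\|\ge c\min(\|x\|,1),\qquad c\min(\|x\|^2,1)\le f(x)\le C\|x\|^2.\tag{11}$$

In the estimates below, $O$ and $o$ stand for non-random bounds. We need three lemmas. The first concerns the averaged equation, the second transfers its stability to the algorithm, and the third shows that the algorithm keeps returning to a region where the second applies.

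**LEMMA 1** *For the two-sided control,*

$$\Phi(W)=\operatorname{tr}(W_*W^{-1})-\ln\det(W_*W^{-1})-n$$

*is a Lyapunov function on all of $\mathcal O$, and*

$$\dot\Phi(W)\le-\tfrac12\operatorname{tr}\bigl[A(W-W_*)\Sigma(W-W_*)\bigr].$$

PROOF Only the inequality needs checking. Since $\nabla\Phi=W^{-1}(W-W_*)W^{-1}$, we have $\dot\Phi=\langle W-W_*,\Xi+aW^{-1}\rangle$. Both sides of the inequality are unchanged in reduced coordinates, so let $A=I$.

Take the trace of (5), and the trace of (5) multiplied by $W^{-1}$. This gives

$$2\operatorname{tr}WP=\operatorname{tr}W\Sigma W,\qquad2\operatorname{tr}P=\operatorname{tr}W\Sigma.$$

Substituting these into $\langle W-W_*,\,P-W\Sigma-\delta\Sigma+aW^{-1}\rangle$, we obtain

$$\begin{aligned}\dot\Phi={}&-\tfrac12\operatorname{tr}[(W-W_*)\Sigma(W-W_*)]+\tfrac12\operatorname{tr}[(W_*^2+2\delta W_*)\Sigma]+an\\&-\operatorname{tr}[(W_*+2\delta I)P]-a\operatorname{tr}(W_*W^{-1}).\end{aligned}$$

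By (8), the terms after the first add up to

$$a\,(2n-\operatorname{tr}X_1-\operatorname{tr}X_2),\qquad X_1=2(\Sigma W_*)^{-1}P,\quad X_2=W_*W^{-1}.$$

As $\Sigma$ and $W_*$ commute, each $X_i$ is a product of two positive definite matrices and has positive eigenvalues. The product of all $2n$ eigenvalues is $\det(2W^{-1}P)/\det\Sigma$.

By (5), $\operatorname{sym}(2W^{-1}P)=\Sigma$. The product therefore equals $\det(I+J)$ for a skew-symmetric $J$, and is at least 1. The inequality of arithmetic and geometric means gives $\operatorname{tr}X_1+\operatorname{tr}X_2\ge2n$. ∎

**LEMMA 2** *For either control, suppose that a Lyapunov function $\Phi$ exists on $\mathcal D$. Let $\mathcal K\subset\mathcal D$ be compact and $M>0$. Then for all sufficiently large $k$,*

$$\Pr(\mathcal S\mid\mathcal F_k)\ge1-1/k\quad\text{on the event }\{W^{k-1}\in\mathcal K,\ f_k\le M\rho_k\}.$$

PROOF Choose $\ell>\max_{\mathcal K}\Phi$. Let $\tau$ be the first $s\ge k$ for which $W^{s-1}\notin\{\Phi\le2\ell\}$ or $f_s>\rho_s\ln^2s$. This is a stopping time, and $\tau>k$ for large $k$. The one-step estimates below refer to $k\le s<\tau$, and martingale differences are set to zero for $s\ge\tau$.

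We use the following consequence of Hoeffding's lemma and the maximal inequality for non-negative supermartingales. Let $\mu_s$ be martingale differences with predictable bounds $|\mu_s|\le b_s$, and let $\lambda_j>0$ be non-random. Outside an event of conditional probability at most $\sum_{j\ge k}j^{-3}$,

$$\sum_{s=j}^{t-1}\mu_s\le\frac{\lambda_j}2\sum_{s=j}^{t-1}b_s^2+\frac{3\ln j}{\lambda_j}\qquad\text{for all }k\le j\le t.\tag{12}$$

We apply (12) three times, so the total exceptional probability is below $1/k$.

*Increments.* Write $W=W^{s-1}$. For large $k$ the truncation in (3) is inactive. By (4) and the relation $\rho_s/\rho_{s+1}=1+\alpha/s+O(s^{-2})$, both controls give $W^s-W=O(\gamma_s\rho_s)$ and

$$W^{s+1}-W^s=\gamma_s\rho_s\,\mathcal L_{W^s}(v^s\xi^{s\top})+a\eta_sW+o(\eta_s).\tag{13}$$

In particular, $W^s$ and $W^{s+1}$ lie in a fixed compact neighborhood of $\{\Phi\le2\ell\}$ inside $\mathcal D$. Also

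$$x^{s+1}=x^s-\rho_sW\xi^s+O(\gamma_s\rho_s^2),\qquad\|x^s\|^2=O(\rho_s\ln^2s).\tag{14}$$

*The iterates.* Put $u_s=f_s/\rho_s$. By (14) and the Lipschitz condition on the gradient,

$$f_{s+1}\le f_s-\rho_sg^{s\top}W\xi^s+C\rho_s^2.$$

Dividing $f_{s+1}$ by $\rho_{s+1}$ instead of $\rho_s$ costs $O(s^{-1}\ln^2s)=O(\rho_s)$. Since $\operatorname{sym}W$ is uniformly positive definite,

$$u_{s+1}-u_s\le C\rho_s-2c\|g^s\|^2-g^{s\top}W\zeta^s.$$

The last term is a martingale difference bounded by $C\|g^s\|$. By (12) with a small constant $\lambda_j$,

$$u_t-u_j\le C\ln j+\sum_{s=j}^{t-1}\bigl(C\rho_s-c\|g^s\|^2\bigr),\qquad k\le j\le t\le\tau.$$

By (11), $\|g^s\|^2\ge c\rho_su_s$. So a summand is negative whenever $u_s$ exceeds a suitable constant $M_1\ge M$. Taking for $j$ the last index in $[k,t]$ with $u_j\le M_1$, we find

$$f_t\le C\rho_t\ln t,\qquad k\le t\le\tau.\tag{15}$$

*The metric.* Define the smooth matrix function $B(W)$ by $\langle B(W),X\rangle=\langle\nabla\Phi(W),\mathcal L_WX\rangle$ for all $X$, and write $B=B(W)$. Since $(\gamma_s\rho_s)^2=o(\eta_s)$, Taylor's formula and (13) give

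$$\Phi(W^{s+1})-\Phi(W^s)=\gamma_s\rho_s\,v^{s\top}B(W^s)\xi^s+a\eta_s\langle\nabla\Phi(W),W\rangle+o(\eta_s).$$

By A1 and (14),

$$v^s=\zeta^{s+1}+g^s-\rho_s(AW+\delta I)\xi^s+o(\rho_s),\qquad B(W^s)=B+o(\rho_s).$$

Moreover $g^s=Ax^s+O(\|x^s\|^{1+\nu})$ and $\|x^s\|^{2+\nu}=o(\rho_s)$. Using A3, we conclude that

$$\begin{aligned}\Phi(W^{s+1})-\Phi(W^s)={}&\gamma_s\rho_s\,x^{s\top}ABAx^s-\eta_s\langle B,(AW+\delta I)\Sigma\rangle\\&+a\eta_s\langle\nabla\Phi(W),W\rangle+\mu_s'+\mu_s''+o(\eta_s).\end{aligned}\tag{16}$$

Here $\mu_s'=\gamma_s\rho_s(\zeta^{s+1})^\top B(W^s)\xi^s$ satisfies $E_{s+1}\mu_s'=0$. The term $\mu_s''$ is $\mathcal F_{s+1}$-measurable and satisfies $E_s\mu_s''=0$. Both are $O(\gamma_s\rho_s)$.

To average the quadratic term, let $\Theta=\Theta(W)$ be the symmetric solution of

$$AW^\top\Theta+\Theta WA=\operatorname{sym}(ABA),$$

which is smooth in $W$. Put $q_s=x^{s\top}\Theta(W^{s-1})x^s$. The change of $\Theta$ in one iteration contributes $O(\gamma_s\rho_s^2\ln^2s)=o(\rho_s^2)$ to the change of $q_s$. Hence

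$$q_{s+1}-q_s=-2\rho_sx^{s\top}\Theta W\xi^s+\rho_s^2\,\xi^{s\top}W^\top\Theta W\xi^s+o(\rho_s^2).$$

By (5), $\langle\Theta,W\Sigma W^\top\rangle=\langle B,APA\rangle$. Therefore

$$E_s(q_{s+1}-q_s)=-\rho_sx^{s\top}ABAx^s+\rho_s^2\langle B,APA\rangle+o(\rho_s^2).$$

Put $Y_s=\Phi(W^s)+\gamma_sq_s$, and note that $(\gamma_{s+1}-\gamma_s)q_{s+1}=o(\eta_s)$. The centered part of $\gamma_s(q_{s+1}-q_s)$ is $O(\gamma_s\rho_s)$, and we absorb it into $\mu_s''$. The quadratic term in (16) now cancels:

$$Y_{s+1}-Y_s=\eta_s\dot\Phi(W^{s-1})+\mu_s'+\mu_s''+o(\eta_s).$$

Apply (12) to $\mu'$ and $\mu''$ with $\lambda_j=\gamma_j^{-1/2}$. For $s\ge j$ we have $\lambda_j(\gamma_s\rho_s)^2\le\gamma_s^{1/2}\eta_s$, and $\gamma_j^{1/2}\ln j\to0$. Since $\Phi_s:=\Phi(W^{s-1})=Y_s+o(1)$, there is a non-random sequence $e_s\downarrow0$ such that

$$\Phi_t-\Phi_j\le e_j+\sum_{s=j}^{t-1}\eta_s\bigl(\dot\Phi(W^{s-1})+e_s\bigr),\qquad k\le j\le t\le\tau.\tag{17}$$

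*Conclusion.* For each $\varepsilon\in(0,\ell]$, the function $\dot\Phi$ is bounded above by a negative constant on $\{\varepsilon\le\Phi\le2\ell\}$. Take $\varepsilon=\ell$, and let $j$ be the last index in $[k,t]$ with $\Phi_j\le\ell$. For large $k$, (17) gives $\Phi_t\le\ell+e_j+C\eta_j<2\ell$. Together with (15), this excludes a finite $\tau$.

Now take any $\varepsilon\in(0,\ell]$. Since $\sum\eta_s=\infty$ and $\Phi\ge0$, (17) forces $\Phi_s\le\varepsilon$ infinitely often. The same choice of a last index then gives $\limsup\Phi_s\le\varepsilon$. Thus $W^s\to W_*$, and (15) supplies the second assertion of (9). ∎

**LEMMA 3** *For the two-sided control there are a compact set $\mathcal K\subset\mathcal O$ and a constant $C$ such that, almost surely, $W^{s-1}\in\mathcal K$ and $f_s\le C\rho_s$ hold together for infinitely many $s$.*

PROOF Put $G^s=(H^s)^{-1}$ and $U^s=\rho_sG^s=(W^s)^{-1}$. For constants $z>0$ and $\kappa\ge0$, to be chosen later, define

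$$N(U)=\bigl[1+\operatorname{tr}(A^{-1}UA^{-1}U)\bigr]^{1/2},\qquad\Lambda(U)=z\operatorname{tr}U+\kappa N(U),$$

$$V_s=\Lambda(U^s)-\ln\det U^s+\gamma_sf_s.$$

Each $V_s$ is a bounded random variable, and all of them have a common lower bound. The gradient of $\Lambda$ is

$$Z(U)=zI+\kappa A^{-1}UA^{-1}/N(U).$$

It is bounded and Lipschitz, and $Z(U)\succeq zI$ for $U\succ0$. For $1/2\le\theta\le1$ we also have $Z(\theta U)-Z(U)=O(1-\theta)$, uniformly in $U$.

Throughout, $s$ is large. The threshold for $s$ and the $o$-terms may depend on all the constants chosen. The letter $C'$ denotes constants that may depend on $z$ and $\kappa$.

*One iteration.* Write $\xi=\xi^s$, $v=v^s$, $b=\gamma_s/2$ and $t=v^\top H^s\xi$. The inverse of $Q^{s\top}H^sQ^s$ is

$$\begin{aligned}\hat G&=G^s-\frac b{1+bt}(v\xi^\top+\xi v^\top)+\frac{b^2\,\xi^\top H^s\xi}{(1+bt)^2}vv^\top\\&=G^s-\gamma_s\operatorname{sym}(v\xi^\top)+O(\gamma_s^2)\|H^s\|.\end{aligned}\tag{18}$$

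Its determinant satisfies $\ln\det G^s-\ln\det\hat G=2\ln(1+bt)\le\gamma_st$.

The truncation raises the eigenvalues of $\hat G$ that lie below $1/\bar\rho$ to that value. Put $X=G^{s+1}-\hat G\succeq0$. The truncation increases the $\Lambda$-term of $V_{s+1}$ by at most $C'\rho_s\operatorname{tr}X$, and increases the logarithm of the determinant by at least $\bar\rho\operatorname{tr}X$. So it can only decrease $V_{s+1}$.

The truncation also moves no eigenvalue by more than the norm of the preceding correction. Hence $G^s-G^{s-1}=O(\gamma_s)$ and $\|H^s-H^{s-1}\|\le C\gamma_s\|H^{s-1}\|$. In terms of the $\mathcal F_s$-measurable matrices $W=W^{s-1}$, $U=U^{s-1}$ and $Z=Z(U)$, this gives

$$\|W^s-W\|=o(1)\|W\|,\qquad Z(U^s)-Z=o(\rho_s).\tag{19}$$

Introduce the quantity

$$D_s=f_s-f_{s+1}+\langle g^{s+1},\Delta x^{s+1}\rangle\ge\frac{\|g^{s+1}-g^s\|^2}{2L}.\tag{20}$$

The inequality is the standard one for convex functions with Lipschitz gradient. By the definition of $D_s$,

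$$E_{s+1}t=f_s-f_{s+1}-D_s-\delta\rho_s^2\,\xi^\top W^s\xi.$$

By (4), replacing $\rho_s\hat G$ by $\rho_{s+1}\hat G$ increases $-\ln\det$ by at most $n\alpha/s\le C\eta_s$. It decreases $\Lambda$ by at least $\eta_s(\frac14az\operatorname{tr}U-o(1))$. Expanding $\Lambda$ by (18), and using (19) and $\gamma_{s+1}\le\gamma_s$, we obtain $E_{s+1}V_{s+1}-V_s\le\eta_sR_s$, where

$$R_s=-\frac{D_s}{\rho_s^2}-\frac{\langle g^{s+1},Z\xi\rangle}{\rho_s}+\delta\,\xi^\top Z\xi+C_1(1+\|W\|)-\frac{az}4\operatorname{tr}U.$$

The constant $C_1$ does not depend on $z$ or $\kappa$. Put $T_s=-\langle g^{s+1}-g^s,Z\xi\rangle/\rho_s$. Since $Z\succeq zI$,

$$E_sR_s\le E_s\Bigl(T_s-\frac{D_s}{\rho_s^2}+\delta\,\xi^\top Z\xi\Bigr)-\frac{z\|g^s\|^2}{\rho_s}+C_1(1+\|W\|)-\frac{az}4\operatorname{tr}U.\tag{21}$$

By (20) and Young's inequality,

$$T_s\le\frac{D_s}{2\rho_s^2}+C'.\tag{22}$$

Choose $r>0$ so that $\nabla^2f\succeq A/2$ on the ball $\|x\|\le2r$, and so that $E_s\xi\xi^\top\succeq\Sigma/2$ when $\|x^s\|\le r$. By (11) there is $\varepsilon_0>0$ such that $\|g^s\|\le\varepsilon_0$ implies $\|x^s\|\le r$.

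Suppose that $\|g^s\|\le\varepsilon_0$. The function $h(\theta)=\langle\nabla f(x^s+\theta\Delta x^{s+1}),\Delta x^{s+1}\rangle$ is non-decreasing. As the displacements are bounded, $h'\ge c\|\Delta x^{s+1}\|^2$ on a fixed initial interval. Hence $D_s=\int_0^1(h(1)-h(\theta))\,d\theta\ge c\|\Delta x^{s+1}\|^2$. With (19) this yields

$$E_sD_s\ge2c_1\rho_s^2\|W\|^2\qquad\text{if }\|g^s\|\le\varepsilon_0,\tag{23}$$

where $c_1$ does not depend on $z$ or $\kappa$.

*Three cases.* Fix $z$ so that $z\varepsilon_0^2\ge C_1\bar\rho\sqrt n+1$.

(a) Let $\|g^s\|>\varepsilon_0$. Since $\|W\|\le\bar\rho\sqrt n/\rho_s$, (21) and (22) give $E_sR_s\le C'-1/\rho_s\le-1$.

(b) Let $\|g^s\|\le\varepsilon_0$. By (21)–(23),

$$E_sR_s\le-c_1\|W\|^2+C_1\|W\|-z\|g^s\|^2/\rho_s+C'.$$

So there is $M=M(z,\kappa)$ such that $E_sR_s\le-1$ if $\|W\|>M$ or $\|g^s\|^2>M\rho_s$.

(c) Let $\|W\|\le M$ and $\|g^s\|^2\le M\rho_s$. Then $x^s$ and $x^{s+1}$ are $o(1)$, so $T_s=\xi^\top WAZ\xi+o(1)$. Since $WU=I$,

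$$WAZ=zWA+\kappa A^{-1}/N(U).$$

Use (23) to absorb the terms of (21) that are linear in $\|W\|$. This gives

$$E_sR_s\le C_2+\kappa\,\frac{\langle A^{-1},\Sigma\rangle+\delta\langle A^{-1}UA^{-1},\Sigma\rangle}{N(U)}-\frac{az}4\operatorname{tr}U,$$

where $C_2$ depends on $z$ but not on $\kappa$ or $M$.

In regime (I) we have $a>0$, and we take $\kappa=0$. In regime (II) we have $\delta<0$, so the fraction is at most some $-c_2<0$ for large $\operatorname{tr}U$, and we take $\kappa=(C_2+1)/c_2$. In both regimes $E_sR_s\le-1$ when $\operatorname{tr}U$ exceeds a constant $M'$. The constants are chosen in the order $z,\kappa,M,M'$.

*Returns.* For large $k$, let $\sigma$ be the first $s\ge k$ at which

$$\|W^{s-1}\|\le M,\qquad\operatorname{tr}(W^{s-1})^{-1}\le M',\qquad\|g^s\|^2\le M\rho_s.$$

We have shown that $E_s(V_{s+1}-V_s)\le-\eta_s$ for $k\le s<\sigma$. Hence

$$\sum_{s\ge k}\eta_s\Pr(\sigma>s)\le EV_k+C'<\infty.$$

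By (4), $\sigma<\infty$ almost surely. The first two inequalities defining $\sigma$ describe a compact subset of $\mathcal O$, and by (11) the third gives $f_s\le C\rho_s$. As $k$ is arbitrarily large, the lemma follows. ∎

We return to the theorem. By Lemmas 1–3, $\limsup_k\Pr(\mathcal S\mid\mathcal F_k)=1$ almost surely. By Lévy's zero-one law these conditional probabilities converge to the indicator of $\mathcal S$. This proves (9).

For $\delta=0$, take $\alpha=(1-\beta)/2$. Then $W_*=\sqrt{2a}\,(A\#\Sigma)^{-1}$ and $\gamma_1+\dots+\gamma_s\sim s^{2\alpha}/(2a)$, which gives (10). In regime (II), formula (7) reads $W_*=2|\delta|A^{-1}$. ∎

### 3.2. The One-Sided Control

Formula (2) does not preserve symmetry and is not invariant under linear changes of variables. It nevertheless has the same equilibrium. We start it at a large index $k$, which amounts to choosing a small initial gain and step.

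**THEOREM 2** *Let A1–A3 hold, $0<\beta<1$ and $\alpha=(1-\beta)/2$. The matrix*

$$W_*=\sqrt{(1-\beta)/\gamma}\;(A\#\Sigma)^{-1}$$

*has an open neighborhood $\mathcal D$ in the space of all $n\times n$ matrices with the following property. For each compact $\mathcal K\subset\mathcal D$ and each $M>0$ there is a constant $C$ such that the process (1), (2), started at an index $k\ge2$ with*

$$k^\alpha H^k\in\mathcal K,\qquad f(x^k)-f^*\le M,$$

*satisfies (9) and (10) with probability at least $1-C/\ln k$. If $A\Sigma=\Sigma A$, then $\mathcal D$ contains all positive multiples of $I$.*

PROOF We first study the averaged equation.

**LEMMA 4** *For the one-sided control, $W_*$ is the only equilibrium of (6) in $\mathcal O$, and it is asymptotically stable. If $A\Sigma=\Sigma A$, it attracts all positive multiples of $I$.*

PROOF Put $K=WAP$. By (5), $K+K^\top=W\Sigma W^\top$. Hence $\Xi W^\top=-AK$ and

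$$\Psi(W)=(aI-AK)W.$$

At an equilibrium $K=aA^{-1}$, so $APA=aW^{-1}$. Thus $W\succ0$ and $W\Sigma W=2aA^{-1}$, which means $W=W_*$. Conversely, for $W=W_*$ the matrix $P=aA^{-1}W_*^{-1}A^{-1}$ solves (5), so $\Psi(W_*)=0$.

Write $W=(I+F)W_*$, and let $K'$ and $P'$ be the parts of $K$ and $P$ linear in $F$. Along (6),

$$\frac d{dt}\,\tfrac12\|F\|^2=-\operatorname{tr}(F^\top AK')+O(\|F\|^3).$$

In reduced coordinates $F$ becomes $A^{1/2}FA^{-1/2}$ and $K'$ becomes $A^{1/2}K'A^{1/2}$. The trace above is the inner product of these two matrices. It therefore suffices to show that $\langle F,K'\rangle$ is a positive definite quadratic form in $F$ when $A=I$.

In that case $K'=aF+W_*P'$ and $K'+K'^\top=2a(F+F^\top)$. Consequently

$$W_*P'+P'W_*=a(F+F^\top).$$

In an orthonormal eigenbasis of $W_*$, with eigenvalues $w_i$, we get

$$\frac1a\langle F,K'\rangle=\|F\|^2+\sum_{i,j}\frac{w_i}{w_i+w_j}F_{ij}^2+\frac12\sum_{i,j}F_{ij}F_{ji}\ge\frac12\|F\|^2.$$

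This proves asymptotic stability.

If $A$ and $\Sigma$ commute, take a common orthonormal eigenbasis, with eigenvalues $\lambda_i$ and $\sigma_i$. Diagonal matrices then remain diagonal under (6), and their entries satisfy $\dot w_i=w_i(a-\frac12\lambda_i\sigma_iw_i^2)$. Every positive solution converges to $\sqrt{2a/(\lambda_i\sigma_i)}$. ∎

Let $\mathcal D$ be the domain of attraction of $W_*$ for (6) in $\mathcal O$. We use the converse Lyapunov theorem [17]: on the domain of attraction of an asymptotically stable equilibrium of a smooth vector field, there is a smooth Lyapunov function with compact sublevel sets. So Lemma 2 applies on $\mathcal D$, and it remains to bring $f_s$ down to the order of $\rho_s$.

Let $\mathcal K'\subset\mathcal D$ be a compact neighborhood of $\mathcal K$, and put $l=\lceil\rho_k^{-1}\ln^2k\rceil=o(k)$. While $W^s\in\mathcal K'$, it moves by $O(\gamma_k\rho_k)$ per iteration. Since $l\gamma_k\rho_k\to0$, for large $k$ it stays in $\mathcal K'$ throughout $[k,k+l]$. For $k<s\le k+l$, the Lipschitz condition and (11) give

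$$E_sf_{s+1}\le f_s-c\rho_k\min(f_s,1)+C\rho_k^2.$$

Put $\psi_s=f_s+\ln(1+f_s/\rho_k)\ge0$. By concavity there is a constant $M_1$ such that $E_s\psi_{s+1}\le\psi_s-c\rho_k$ whenever $f_s>M_1\rho_k$. Also $\psi_{k+1}\le C\ln k$. Hence the probability that $f_s>M_1\rho_k$ for all $k<s\le k+l$ is at most $C\ln k/(l\rho_k)\le C/\ln k$.

At the first index $j$ in this interval with $f_j\le M_1\rho_k$, we have $f_j\le2M_1\rho_j$ and $W^{j-1}\in\mathcal K'$. Lemma 2 completes the proof for large $k$. Enlarging $C$ covers the remaining $k$. ∎

Theorem 2 is not a global result. We have not determined whether $\mathcal D$ always contains the positive multiples of $I$ when $A$ and $\Sigma$ do not commute.

### 3.3. Properties of the Limit

**COROLLARY** *Under the conditions of Theorem 1 with $\delta=0$, the following hold.*

1. *The limit is proportional to $A^{-1}$ if and only if $\Sigma$ is proportional to $A$. Its shape is unchanged when $\Sigma$ is multiplied by a positive number.*
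2. *With $\hat\Sigma_s=s^{-1}\sum_{j\le s}\xi^j\xi^{j\top}$, we have $(\gamma_1+\dots+\gamma_s)H^s\hat\Sigma_sH^s\to A^{-1}$ a.s.*
3. *Among all $W\succ0$, the positive multiples of the limit are exactly the minimizers of $\operatorname{tr}(AP(W))\cdot\operatorname{tr}(WA)^{-1}$.*

PROOF The first assertion follows from $(A\#\Sigma)A^{-1}(A\#\Sigma)=\Sigma$. The second follows from this identity and (10), since $\hat\Sigma_s\to\Sigma$ by A3 and the strong law for bounded martingale differences.

For the third, use reduced coordinates, in which $2\operatorname{tr}P=\operatorname{tr}W\Sigma$. The Cauchy–Schwarz inequality for $W^{1/2}\Sigma^{1/2}$ and $W^{-1/2}$ gives $\operatorname{tr}(W\Sigma)\operatorname{tr}W^{-1}\ge(\operatorname{tr}\Sigma^{1/2})^2$. Equality holds exactly when $W$ is proportional to $\Sigma^{-1/2}$. ∎

For the linearized process with a small frozen step, the first factor in assertion 3 measures the stationary error in $f$. The second measures the sum of the relaxation times. The control finds the shape that minimizes their product.

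In regime (I), formula (8) gives $W_*\sim(a/\delta)\Sigma^{-1}$ as $\delta\to+\infty$ and $W_*\sim2|\delta|A^{-1}$ as $\delta\to-\infty$. Positive damping thus turns the limit toward the inverse covariance, and negative damping turns it toward Newton's matrix.

## 4. EXAMPLES

In each example a fresh independent sample is drawn at every iteration, and $\delta=0$.

**EXAMPLE 1** Consider an unconstrained form of the inventory problem of [1],

$$f(x)=E\sum_{i=1}^n\max\{h_i(x_i-\theta_i),\,b_i(\theta_i-x_i)\},$$

with costs $h_i,b_i>0$ and independent demands $\theta_i$ uniform on $[0,d_i]$. The stochastic gradient has components $h_i$ if $x_i\ge\theta_i$ and $-b_i$ otherwise. Conditions A1–A3 hold with

$$A=\operatorname{diag}\frac{h_i+b_i}{d_i},\qquad\Sigma=\operatorname{diag}(h_ib_i).$$

These matrices commute, so both theorems apply with a scalar initial step. The limit in (10) is diagonal, with entries $\sqrt{d_i/(h_ib_i(h_i+b_i))}$. It depends on the square root of the demand range, whereas Newton's matrix depends on the range linearly.

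**EXAMPLE 2** Consider logistic regression with a correctly specified model and bounded covariates whose second moment matrix is non-singular. Conditions A1–A3 hold, and $A=\Sigma$ is the Fisher information matrix. The limit in (10) is its inverse. Here the control learns the natural gradient metric from consecutive stochastic gradients.

Our theorems cover only $\alpha<1/2$, so the bound on $f(x^s)-f^*$ in (9) is weaker than the rate $1/s$ of a well-tuned Robbins–Monro process. They identify the metric that is learned and make no claim that the iterates are statistically efficient.
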